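# Online PDP in tram and elevator mode: improved ratios under bounded backlog and under deadlines

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the online Pickup-and-Delivery Problem for vehicles of capacity Cap, minimizing the total tour length on a circuit $C$ (tram mode) or a line $L$ (elevator mode) with unit distances. Bsaybes, Quilliot and Wagler obtained the competitive ratios $\mathrm{Cap}\cdot|C|$ and $2\,\mathrm{Cap}\cdot|L|$.

For $|L|\ge4$ we lower the second ratio to $\mathrm{Cap}\cdot|L|$, using a vehicle that waits away from the origin. We prove that $\mathrm{Cap}\cdot|C|$ and $\mathrm{Cap}\cdot|L|$ are optimal, even with randomization, among algorithms that hold no passenger back indefinitely. If fewer than $B$ passengers may be held back, the optimal asymptotic ratios are $|C|\max(1,\mathrm{Cap}/B)$ and $\Theta(1+\mathrm{Cap}\cdot|L|/B)$.

We then consider dispatch deadlines, known at release, that bind both the algorithm and the offline optimum. Here the capacity disappears from the bounds: we obtain the ratio $\lfloor\log_2|C|\rfloor+1$ on circuits and $12$ on lines, and a randomized lower bound of $\Omega(\sqrt{\log|C|})$ on circuits.

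## 1 Introduction

Bsaybes, Quilliot and Wagler [6] modeled the operation of autonomous shuttles (VIPAs) on an industrial site as an online Pickup-and-Delivery Problem (PDP). They analyzed two modes:

- *Tram mode:* one or several VIPAs travel around a circuit $C$ in a fixed direction.
- *Elevator mode:* one VIPA travels on a line $L$ and may wait or turn at any station.

For the total tour length, their main theorems state that the algorithm SIR is $\mathrm{Cap}\cdot|C|$-competitive in tram mode and that MAIN is $2\,\mathrm{Cap}\cdot|L|$-competitive in elevator mode [6, Theorems 2 and 5]. Their matching examples concern these two algorithms only, and we know of no later improvement.

Related work does not settle the question. The constant ratios known for online dial-a-ride, e.g. [1], concern completion times. Problems with deadlines have been studied for aggregation on a line [4, 10] and for set cover and network design [3, 11], but there a service has no capacity. Bin packing with dispatch deadlines [8] has capacities but no routes.

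We ask which ratios any online algorithm can reach. The answer depends on what prevents the operator from postponing all rides to the end of the period, and we treat two such rules.

- *Bounded backlog.* The benchmark is the unrestricted offline optimum of [6], and all online algorithms of [6] fall under this rule. We halve the ratio of MAIN and show that the result is optimal (Theorem 4). We also determine how a backlog reduces the ratios (Theorems 1 and 5).
- *Deadlines.* The benchmark has to meet the same deadlines as the algorithm. We give a tram algorithm that keeps the guarantee of SIR and has a logarithmic ratio against this benchmark (Theorem 2). No constant ratio is possible on circuits (Theorem 3), whereas one is possible on lines (Theorem 6).

Section 2 gives the model and Section 3 the scenarios. Section 4 contains the algorithms and their analysis.

## 2 Problem description and model

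The network is a directed circuit $C$ with $|C|$ arcs and origin $v_0$, or a line $L=(0,1,\dots,|L|)$ with origin $0$. Consecutive stations have distance 1. As in [6], no ride on a circuit has $v_0$ in its interior.

A request $r_j=(t_j,x_j,y_j,z_j)$ becomes known at time $t_j$ and asks to carry $z_j$ passengers from $x_j$ to $y_j\ne x_j$. Passengers of one request may travel separately, so we mostly speak of single passengers. Our algorithms never set a passenger down before the destination.

There are $k\ge1$ VIPAs on a circuit and one on a line, each with Cap seats. They start in the origin. The end $T$ of the period is announced when it is reached. The VIPAs then serve the remaining passengers and return to the origin. Some such announcement is also needed by the SIF algorithms of [6], which wait for full loads (see [5, Example 4]).

We write $ALG(\sigma)$ for the total tour length of an algorithm on a sequence $\sigma$, and $OPT(\sigma)$ for the offline minimum.

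**Bounded backlog.** Let $B\ge1$ be an integer. An algorithm is *$B$-prompt* if the following holds after every finite sequence: if no further request arrives and the end is not announced, then almost surely the number of undelivered passengers falls below $B$ in finite time.

Thus 1-prompt means only that everybody is eventually served without the announcement. In [6], SIR and MAIN are 1-prompt, $SIF_M$ and $SIF_E$ are Cap-prompt, and $SIF_L$ is $(2\,\mathrm{Cap}-1)$-prompt.

**Deadlines.** Requests with time windows already occur in the framework of [5]. We use the following version. Each request has a deadline $q_j\in[t_j,T]$, known at time $t_j$. A schedule consists of *subtours*: full rounds on a circuit, or closed walks from the origin on a line. A subtour is *dispatched* with a fixed passenger list, and each passenger of $r_j$ must be on a subtour dispatched in $[t_j,q_j]$.

Releases precede dispatches at the same instant. Several subtours may be dispatched at once. If no VIPA is free they queue, which does not change their length.

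The minimum length of such a schedule is $OPT_D(\sigma)\ge OPT(\sigma)$. The two values agree if all deadlines equal $T$.

## 3 Scenarios: request patterns and hubs

We use the scenarios of [6]. On a circuit, each is described by a set $H$ of $h$ arcs, called *hubs*, such that every ride uses a hub and a ride along a single hub is allowed.

**Morning/evening:** All rides start, resp. end, in the origin. The only hub is the first, resp. last, arc, and $h=1$.

**Lunch time:** Every ride starts or ends in the origin. The first and the last arc are the hubs, and $h=2$.

**General case:** Rides are arbitrary. All arcs are hubs, and $h=|C|$.

## 4 Online algorithms and competitive analysis

An algorithm is *$c$-competitive* if $ALG(\sigma)\le c\cdot OPT(\sigma)$ for all $\sigma$. Under deadlines, $OPT_D$ replaces $OPT$. For randomized algorithms we take the expected length against an oblivious adversary. All our lower bounds remain valid if an additive constant is allowed.

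**Lemma 1.** *Take a randomized $B$-prompt algorithm, groups $G_1,\dots,G_m$ of $B$ passengers each, and $\varepsilon>0$. There are times $t_1<\dots<t_{m+1}=T$ such that, if $G_i$ is released at $t_i$, the following event has probability at least $1-\varepsilon$: for every $i$, fewer than $B$ passengers are undelivered just before $t_{i+1}$.*

*In this event, some passenger of $G_i$ makes its whole ride during $[t_i,t_{i+1})$, for every $i$.*

*Proof.* Given $t_1,\dots,t_i$, promptness yields a time $t_{i+1}$ for which the $i$-th condition fails with probability at most $\varepsilon/m$. Later releases do not affect what happens before $t_{i+1}$. Now take a union bound. The last statement follows from $|G_i|=B$. □

### 4.1 Tram mode

**Optimal offline solution.** Let $w$ be the largest number of passengers using one arc. By [6, Theorem 1 and its proof],
$$OPT(\sigma)=\lceil w/\mathrm{Cap}\rceil\cdot|C|.$$
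Since every ride uses a hub, the number $m$ of passengers satisfies
$$m\cdot|C|\le h\cdot\mathrm{Cap}\cdot OPT(\sigma).\tag{1}$$

**Online algorithm with bounded backlog.** Put $\beta=\min(B,\mathrm{Cap})$. The following variant of SIF is $B$-prompt.

$SIW_B$ ("Start If enough are Waiting")
- Whenever $\beta$ passengers are unassigned, dispatch a round for them.
- At time $T$, dispatch one round for the remaining passengers, if any.

The next example applies to every $B$-prompt algorithm.

**Example 1.** For each hub $e$ in turn, release $M\cdot\mathrm{Cap}$ groups of $B$ passengers who ride only along $e$, spaced as in Lemma 1. Then $OPT(\sigma)=MB|C|$.

Assume the event of Lemma 1 and consider the time span devoted to $e$. In this span $e$ is traversed at least once per group. It is also traversed at least $(M\,\mathrm{Cap}\,B-B)/\mathrm{Cap}$ times, because of the capacity. So there are at least $M\max(\mathrm{Cap},B)-B$ traversals.

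A VIPA that traverses $e$ exactly $a$ times in the span drives at least $(a-1)|C|$ in it. The $h$ spans are disjoint, so
$$\mathbb E[ALG(\sigma)]\ge(1-\varepsilon)\,h\,\bigl(M\max(\mathrm{Cap},B)-B-k\bigr)|C|.$$

**Theorem 1.** *Let $\rho=h\max(1,\mathrm{Cap}/B)$. In tram mode with $h$ hubs and any number of VIPAs,*
$$SIW_B(\sigma)\le\rho\cdot OPT(\sigma)+|C|,$$
*and the term $|C|$ can be dropped if $\rho$ is an integer. No randomized $B$-prompt algorithm has a competitive ratio below $\rho$.*

*Proof.* Let $R=OPT(\sigma)/|C|$, which is an integer. By (1), the algorithm uses $\lceil m/\beta\rceil\le\lceil\rho R\rceil$ rounds. For the lower bound, let $M\to\infty$ and $\varepsilon\to0$ in Example 1. □

In particular, SIR is optimal among 1-prompt algorithms in every scenario, and $SIF_L$ is optimal for lunch time under any bounded backlog. In the general case, $B=\mathrm{Cap}$ reduces the ratio from $\mathrm{Cap}\cdot|C|$ to $|C|$, and no larger backlog helps further.

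**Online algorithm with deadlines.** Order the hubs along the circuit, starting from $v_0$, and arrange them in a binary search tree with $\lfloor\log_2h\rfloor+1$ levels. The hubs used by a ride are consecutive, so exactly one of them has minimum depth. We call it the passenger's *home*. This way of classifying intervals is known from call control [2].

SID ("Start If Due")
- Keep each unassigned passenger in a queue at its home.
- While the deadline of some unassigned passenger equals the current time, perform a *step*:
  - remove from every queue the Cap passengers with the earliest deadlines, or all of them if there are fewer;
  - for each level of the tree from which somebody was removed, dispatch one round with the passengers removed from that level.

**Theorem 2.** *In tram mode with $h$ hubs and arbitrary deadlines, SID is feasible and*
$$SID(\sigma)\le\min\bigl\{(\lfloor\log_2h\rfloor+1)\cdot OPT_D(\sigma),\ \ h\cdot\mathrm{Cap}\cdot OPT(\sigma)\bigr\}.$$
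*Hence, under deadlines and for every capacity, SID is*
- *$(\lfloor\log_2|C|\rfloor+1)$-competitive in general,*
- *2-competitive at lunch time,*
- *1-competitive in the morning and in the evening.*

*Proof.* Take two passengers with different homes on the same level. The lowest common ancestor of the homes lies between them and has smaller depth, so neither ride uses it. The two rides lie on opposite sides of this arc and are arc-disjoint. Therefore each round carries at most Cap passengers on any arc. Each step removes a passenger who is due, so the loop ends and all deadlines are met.

Every round carries a passenger, and (1) gives the second bound.

For the first bound, let $\tau_1\le\tau_2\le\cdots$ be the times of the steps, and put $\tau_0=-\infty$. Let $R(t)$ be the number of rounds that an optimal schedule with deadlines dispatches up to time $t$. A step dispatches at most $\lfloor\log_2h\rfloor+1$ rounds, so it suffices to show $R(\tau_i)\ge i$. We do so by induction, using the usual busy-interval argument for earliest-deadline rules. The case $i=0$ is trivial.

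Let step $i$ be caused by a passenger $p$ with home $e$ and deadline $\tau_i$. Call a passenger *urgent* if its home is $e$ and its deadline is at most $\tau_i$. Let $a<i$ be the last step that removed fewer than Cap urgent passengers, with $a=0$ if there is none.

After step $a$ no urgent passenger is queued. So the $(i-a-1)\,\mathrm{Cap}$ urgent passengers removed in steps $a+1,\dots,i-1$, and $p$ itself, were released strictly after $\tau_a$. They all use $e$ and are due by $\tau_i$. The optimal schedule thus dispatches at least $i-a$ rounds in $(\tau_a,\tau_i]$, and
$$R(\tau_i)\ge R(\tau_a)+i-a\ge i.\qquad\square$$

**A lower bound with deadlines.** We show that the ratio has to grow with $|C|$. The general plan of a recursive adversary against a fractional relaxation follows the lower bounds for set cover with delay in [3, 11]. Those constructions are free to design a set system. Here the only structure available is that of intervals competing for seats.

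Consider the following game on a path, played in slots $t=1,2,\dots$. A request $j$ has a subpath, an integer size $z_j$ and a window of slots $t_j,\dots,q_j$. In slot $t$ the *player* sees the requests with $t_j\le t$ and serves amounts $s_j(t)\ge0$ of those whose window contains $t$. It must achieve $\sum_ts_j(t)=z_j$, and in slot $t$ it pays
$$\max_e\sum_{j\text{ uses }e}s_j(t).$$
A set of requests is *light* if each unit of each request can be given a slot of its window so that the units in any one slot are arc-disjoint.

**Lemma 2.** *For every integer $\kappa\ge0$ there is an adaptive adversary strategy $S_\kappa$, on a path of $n_\kappa\le2^{\kappa^2+2\kappa}$ arcs and with all windows inside an even number $N_\kappa$ of slots, such that in every play*

1. *the released requests are light, and*
2. *the player pays at least $\kappa N_\kappa/16$.*

*Proof.* The strategy $S_0$ releases nothing, with $n_0=1$ and $N_0=2$. For $\kappa\ge1$ put
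$$P=2^\kappa,\qquad N=N_{\kappa-1},\qquad c=(\kappa-1)/16.$$

The idea is to release requests that are cheap to serve late but expensive to serve early, all together. For each of them, the adversary then makes late service expensive in the copy where the player has served least.

*Construction.* Time consists of *epochs* $0,\dots,2P-1$ of $N$ slots each, so $N_\kappa=2PN$. The path consists of $P^2+1$ *cells* of $n_{\kappa-1}$ arcs each, so $n_\kappa\le2^{2\kappa+1}n_{\kappa-1}\le2^{\kappa^2+2\kappa}$. The first cell is the *reference cell*. The others form $P$ *zones*, each with $P$ consecutive cells numbered $0,\dots,P-1$.

A *run* is a fresh execution of $S_{\kappa-1}$ on one cell during one epoch. It reacts to the amounts served of its own requests.

A *block* is a set $A=\{a,\dots,a+2^d-1\}\subseteq\{0,\dots,P-1\}$ with $1\le d\le\kappa$ and $2^d\mid a$. There are $P-1$ blocks, and any two are nested or disjoint. Write $A^+=\{p+|A|:p\in A\}$. The adversary acts as follows.

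- It performs a run on the reference cell in every epoch.
- For every zone $Z$ and block $A$ it releases a request $r(Z,A)$ of size $|A|N/4$. The subpath consists of the cells of $Z$ with numbers in $A$. The window consists of the epochs in $A\cup A^+$.
- At the end of epoch $\max A$ it chooses, among the zones not yet chosen, a zone $Z_A$ in which the least amount of $r(\cdot,A)$ has been served. Call this amount $s_A$. In every epoch of $A^+$ it performs a run on cell $\min A$ of $Z_A$.

Blocks ending together are treated in any order. There are $P$ zones and $P-1$ blocks, so some zone $Z^*$ is never chosen.

*Proof of 1.* First assign $r(Z,A)$ to the odd slots of the second half of $A^+$. There are exactly $|A|N/4$ of them. If $A\subsetneq A'$, then
$$\max A^+\le\max A'+|A'|/2,\tag{2}$$
so $A^+$ ends before the second half of $A'^+$ begins. Disjoint blocks use disjoint cells. Hence this assignment has no conflict.

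Next, for every block $A$, move $r(Z_A,A)$ to even slots of the epochs in $A$. At most one request per zone is moved, so there is still no conflict.

Now cell $a=\min A$ of $Z_A$ is unused throughout $A^+$. Indeed, $r(Z_A,A)$ has been moved. Requests of larger blocks containing $a$ are served after $A^+$, by (2). A smaller block $A''$ containing $a$ starts at $a$, so $A''\cup A''^+\subseteq A$.

Thus every run has its cell to itself during its epoch, and by induction its requests can be assigned too.

*Proof of 2.* Let $X_p$ be the payment in epoch $p$, and let $X=\sum_pX_p$. The runs on the reference cell give $X_p-cN\ge0$ for all $p$.

Fix a block $A$. During $A^+$ the player serves the remaining amount $|A|N/4-s_A$ of $r(Z_A,A)$. This request uses every arc of cell $\min A$ of $Z_A$. So in each slot the player pays at least the amount served of it plus the payment in the run on that cell. By induction,
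$$\sum_{p\in A^+}(X_p-cN)\ge|A|N/4-s_A.$$
For the blocks of one size $2^d$, the sets $A^+$ are disjoint. As all terms $X_p-cN$ are nonnegative,
$$X-2PcN\ \ge\ PN/4-\sum_{|A|=2^d}s_A.\tag{3}$$

The zone $Z^*$ was available at every choice. Hence $s_A$ is at most the amount of $r(Z^*,A)$ served in the epochs of $A$. In epoch $p<P$, all requests $r(Z^*,A)$ with $p\in A$ use cell $p$ of $Z^*$, so their served amounts total at most $X_p$. It follows that $\sum_As_A\le X$.

Summing (3) over $d=1,\dots,\kappa$ now gives $\kappa(X-2PcN)\ge\kappa PN/4-X$, that is,
$$X\ge\frac{\kappa}{\kappa+1}\Bigl(c+\frac18\Bigr)2PN=\frac{\kappa}{16}N_\kappa.\qquad\square$$

**Theorem 3.** *In tram mode with deadlines and general requests, for every capacity, every randomized online algorithm has competitive ratio at least*
$$\frac{\lfloor\sqrt{\log_2|C|}\rfloor-1}{16}.$$

*Proof.* Let $\kappa=\lfloor\sqrt{\log_2|C|}\rfloor-1$, so that $n_\kappa<|C|$. Play $S_\kappa$ on the first $n_\kappa$ arcs. Translate a request of the game into $\mathrm{Cap}\cdot z_j$ passengers with release date $t_j$ and deadline $q_j+\frac12$.

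Given a randomized algorithm, let $s_j(t)$ be the expected number of these passengers dispatched in $[t,t+1)$, divided by Cap. These numbers depend only on the requests released up to time $t$, and they define a deterministic player. The play of $S_\kappa$ against it is therefore one fixed sequence $\sigma$, which an oblivious adversary can use.

For each arc, the number of rounds dispatched in $[t,t+1)$ is at least the number of their passengers on that arc divided by Cap. So the expected number of these rounds is at least the payment in slot $t$. Lemma 2 yields $\mathbb E[ALG(\sigma)]\ge\kappa N_\kappa|C|/16$.

By lightness, one round per slot suffices offline, so $OPT_D(\sigma)\le N_\kappa|C|$. Playing $S_\kappa$ many times in succession rules out an additive constant. □

### 4.2 Elevator mode

**Bounds on the offline solution.** For a set $S$ of passengers, let $b(S)$ be the largest station among their origins and destinations, and let $\Lambda(S)$ be the sum of their ride lengths. For the whole sequence we write $b$ and $\Lambda$. Let $\mathrm{load}(f)$ be the number of passengers crossing the edge $f$ in either direction.

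Every edge of $[0,b]$ is crossed at least twice and at least $\mathrm{load}(f)/\mathrm{Cap}$ times. Therefore
$$OPT(\sigma)\ \ge\sum_{f\subseteq[0,b]}\max\Bigl(2,\frac{\mathrm{load}(f)}{\mathrm{Cap}}\Bigr)\ \ge\ \max\Bigl(2b,\frac{\Lambda}{\mathrm{Cap}}\Bigr).\tag{4}$$

Constant-factor offline approximations on a line are known [7]. We need the following form, which we prove by a layering in the spirit of [9].

**Lemma 3.** *Any set $S$ of released passengers can be served by one subtour of length at most $2b(S)+8\Lambda(S)/\mathrm{Cap}$.*

*Proof.* Consider the upward rides, and let $u(f)$ be their number on the edge $f$. Remove them in layers. Layer $i$ is an inclusion-minimal subset of the remaining rides that covers all edges used by the remaining rides.

By minimality, no edge lies in three rides of one layer. So layer $i$ splits into two classes of pairwise edge-disjoint rides, which we number $2i-1$ and $2i$. An edge used by layer $i$ is used by all earlier layers. Hence class $r$ uses only edges with $u(f)\ge r/2$.

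Let bundle $0$ consist of the first $\lfloor\mathrm{Cap}/2\rfloor$ classes. Let bundles $1,2,\dots$ consist of the following $\lceil\mathrm{Cap}/2\rceil$ classes each. The classes of bundle $g\ge1$ have numbers above $g\,\mathrm{Cap}/2$. They therefore use only edges of
$$F_g=\{f:u(f)>g\,\mathrm{Cap}/4\}.$$

The VIPA drives from $0$ to $b(S)$ and carries bundle $0$ in $\lfloor\mathrm{Cap}/2\rfloor$ seats. When this trip reaches the left end of a maximal interval of some $F_g$ with $g\ge1$, the VIPA makes a detour to the right end and back. On the detour it serves, in the other seats, the rides of bundle $g$ inside the interval. Detours are made one after another.

An edge $f$ lies in at most $4u(f)/\mathrm{Cap}$ of the sets $F_g$. So the detours have total length at most $8\sum_fu(f)/\mathrm{Cap}$. Downward rides are served symmetrically on the way back to $0$. □

**Online algorithms with bounded backlog.** In the worst case for MAIN, the VIPA returns to the origin between any two rides. The following 1-prompt algorithm avoids these returns. Number the passengers in order of release.

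WAD ("Wait At Destination")
- While passengers are waiting, fetch the first of them and drive to its destination.
- If nobody is waiting, stay at the current station.
- Return to the origin once the end is announced and everybody is served.

Rides may also be shared. Any portion of this route can be replaced by a feasible route that is no longer and has the same passengers and end points.

The next example again applies to every $B$-prompt algorithm.

**Example 2.** Let $n=|L|$. Release groups of $B$ passengers, spaced as in Lemma 1:

- first $2M\,\mathrm{Cap}$ groups, alternately for the rides $n-1\to n$ and $1\to0$;
- then $2M\,\mathrm{Cap}$ groups, alternately for the rides $n\to n-1$ and $0\to1$.

In the event of Lemma 1, the VIPA visits $n$ and $0$ alternately, once per group. So it drives at least $4M\,\mathrm{Cap}\cdot n$.

The adversary waits until $T$ and shuttles $MB$ times back and forth on each end edge. Hence $OPT(\sigma)\le4MB+2n$, and
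$$\frac{\mathbb E[ALG(\sigma)]}{OPT(\sigma)}\ge\frac{(1-\varepsilon)\,4M\,\mathrm{Cap}\cdot n}{4MB+2n}\longrightarrow\frac{\mathrm{Cap}\cdot|L|}{B}\qquad(M\to\infty,\ \varepsilon\to0).$$

**Theorem 4.** *In elevator mode on a line with $|L|\ge4$, WAD is $\mathrm{Cap}\cdot|L|$-competitive. No randomized 1-prompt algorithm has a smaller competitive ratio.*

*Proof.* The lower bound is Example 2 with $B=1$.

For the upper bound, let passenger $j$ ride from $x_j$ to $y_j$, and put
$$\ell_j=|x_j-y_j|,\qquad w_j=|x_j-b/2|+\ell_j+|y_j-b/2|.$$
Rerouting every empty move through the point $b/2$ does not shorten the tour. This includes the first and the last move, so
$$WAD(\sigma)\le b+\sum_jw_j.\tag{5}$$
If the ride contains $b/2$, then $w_j=2\ell_j$. Otherwise $w_j=2\max(|x_j-b/2|,|y_j-b/2|)\le b$.

If $b\le3$, then $w_j\le3\ell_j$. By (4) and (5),
$$WAD(\sigma)\le b+3\Lambda\le4\,\mathrm{Cap}\cdot OPT(\sigma)\le\mathrm{Cap}\cdot|L|\cdot OPT(\sigma).$$

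Now let $b\ge4$. Give weight $b$ to the two end edges of $[0,b]$ and weight $b-1$ to its $b-2$ inner edges. Then $w_j$ is at most the total weight of the edges of ride $j$:

- if $\ell_j\ge2$, then $w_j\le\max(b,2\ell_j)\le(b-1)\ell_j$;
- if the ride is one end edge, then $w_j\le b$;
- if it is one inner edge, then $w_j\le\max(b-2,2)\le b-1$.

Put $\mu_f=\max(2,\mathrm{load}(f))$ for $f\subseteq[0,b]$. By (4), $\sum_f\mu_f\le\mathrm{Cap}\cdot OPT(\sigma)$. With (5) we get
$$WAD(\sigma)\le b+b\sum_f\mu_f-\sum_{f\text{ inner}}\mu_f\le b\cdot\mathrm{Cap}\cdot OPT(\sigma)+b-2(b-2).$$
Since $4\le b\le|L|$, the claim follows. □

**Remark.** In the special scenarios, the ratios Cap (morning, evening) and $2\,\mathrm{Cap}$ (lunch) of MAIN [6, Theorem 6] are optimal among 1-prompt algorithms. Indeed, $M\,\mathrm{Cap}$ single rides $0\to1$, spaced as in Lemma 1, force a length of at least $2M\,\mathrm{Cap}-1$ in the event of that lemma. So do $M\,\mathrm{Cap}$ rides $1\to0$. One sequence followed by the other forces twice as much. In all three cases $OPT(\sigma)=2M$.

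On a line, unlike on a circuit, a large enough backlog makes the ratio constant. The following algorithm is $B$-prompt.

$MIW_B$ ("Move If enough are Waiting")
- Whenever $B$ passengers are unassigned, dispatch the subtour of Lemma 3 for them.
- At time $T$, do the same for the remaining passengers, if any.

**Theorem 5.** *In elevator mode, $MIW_B$ is $(2\,\mathrm{Cap}\cdot|L|/B+9)$-competitive. Every randomized $B$-prompt algorithm has competitive ratio at least $\max(1,\mathrm{Cap}\cdot|L|/B)$.*

*Proof.* There are at most $\Lambda$ passengers, and hence at most $\Lambda/B$ full batches. By Lemma 3,
$$MIW_B(\sigma)\le2|L|\frac{\Lambda}{B}+2b+\frac{8\Lambda}{\mathrm{Cap}},$$
and (4) gives the upper bound. The lower bound follows from Example 2. □

**Online algorithm with deadlines.** We combine Lemma 3 with the doubling rule for aggregation on a line and its charging argument, both from [4] (see also [10]). The *reach* of a passenger is the larger of its two stations.

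MID ("Move If Due")
- When the deadline of an unassigned passenger with reach $a$ arrives, dispatch the subtour of Lemma 3 for all unassigned passengers with reach at most $2a$.

**Theorem 6.** *In elevator mode with deadlines, MID is 12-competitive for every capacity and every line.*

*Proof.* Let $a_1,a_2,\dots$ be the reaches of the passengers that trigger dispatches. By Lemma 3 and (4),
$$MID(\sigma)\le4\sum_ia_i+8\,OPT_D(\sigma).$$

Fix a subtour of an optimal schedule, dispatched at time $t$, with farthest station $b^*$. Suppose it carries two triggering passengers $p$ and $p'$, where $p$ triggers first. Then $p'$ is released by time $t$, and $p$ triggers at its deadline, which is at least $t$. So $p'$ was waiting at that dispatch and was left out. Its reach is therefore more than twice that of $p$.

Hence the reaches of the triggering passengers on this subtour sum to at most $2b^*$, which is at most its length. Summing over all subtours gives $\sum_ia_i\le OPT_D(\sigma)$. □

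## 5 Concluding Remarks

The table collects the ratios for general requests.

| Rule | Benchmark | Tram mode | Elevator mode |
|---|---|---|---|
| SIR and MAIN [6] | $OPT$ | $\mathrm{Cap}\cdot\lvert C\rvert$ | $2\,\mathrm{Cap}\cdot\lvert L\rvert$ |
| 1-prompt | $OPT$ | $\mathrm{Cap}\cdot\lvert C\rvert$, optimal | $\mathrm{Cap}\cdot\lvert L\rvert$, optimal for $\lvert L\rvert\ge4$ |
| $B$-prompt | $OPT$ | $\lvert C\rvert\max(1,\mathrm{Cap}/B)$, optimal up to one extra round | $\Theta(1+\mathrm{Cap}\cdot\lvert L\rvert/B)$ |
| Deadlines | $OPT_D$ | between $\Omega(\sqrt{\log\lvert C\rvert})$ and $\lfloor\log_2\lvert C\rvert\rfloor+1$ | at most $12$ |

Without a backlog the two modes have the same worst case. Once rides can be collected, either up to a backlog of $\mathrm{Cap}\cdot|L|$ or up to deadlines, a line admits a constant ratio. A circuit admits none under either rule.

The following questions remain open:

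- closing the gap between Theorems 2 and 3, the latter being of asymptotic interest only;
- finding the best constants in Theorems 5 and 6;
- treating deadlines on actual arrival times, rather than on dispatch times, for a small fleet.
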